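# Local Minima Created by the Infinity-Norm Constraint in 1-Bit Matrix Completion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study rank-constrained maximum likelihood for 1-bit matrix completion when the bound $\|M\|_\infty\le\alpha$ is enforced directly or through a log barrier. The true matrix $M^*$ satisfies this convex constraint, so one might expect it to be harmless for local search. We show that it creates local minima which no fixed amount of overparameterization rules out. For every noise level, every $r\ge58$ and every search rank $k\ge r$, there is an $M^*$ of rank at most $r$ whose likelihood has a local minimum that misses almost all of the signal. This holds with high probability on every expander of large degree, and escaping costs a constant amount of log-likelihood per observation. Such traps persist when $\alpha$ exceeds $\|M^*\|_\infty$ by a factor of order $\sqrt r$. We prove that this order is sharp when $k=O(r)$ and $\alpha$ is at most a constant times the noise level. We also show that the rank-deficiency certificate of global optimality almost never applies to the barrier problem.

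## I. INTRODUCTION

Binary ratings, votes and test responses are often modeled by a low-rank matrix seen through a one-bit channel [2], [3]. For an unknown $M^*\in\mathbb R^{m\times n}$, a link $f$ and an index set $\Omega$, the data are independent signs with
$$\mathbb P(Y_{ij}=1)=f(M^*_{ij}),\qquad (i,j)\in\Omega. \tag{1}$$

Bhaskar and Javanmard [1] maximize the likelihood subject to $\operatorname{rank}(M)\le r$ and $\|M\|_\infty\le\alpha$, and bound the error of the global optimum. To compute it, they write $M=UV^\top$ with $k=r+1$ columns, put a log barrier on every entry of $UV^\top$, and run gradient descent. Later work shows that well-conditioned 1-bit likelihoods have no spurious local minima inside a region of bounded entries [6]–[8]. Those results concern unconstrained critical points and do not cover the boundary that the barrier enforces.

In this paper we ask whether the entrywise bound can itself trap local search, and if so, whether a larger $k$ or a larger $\alpha$ prevents this. It can, for every $k$. Enlarging $\alpha$ does help, and for $k=r+1$ the required ratio $\alpha/\|M^*\|_\infty$ is of order $\sqrt r$.

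The mechanism is that saturated entries can hold the column space in place. Turning it by an angle $\theta$ then costs order $\theta$, while signal orthogonal to it offers a gain of order only $\theta^2$. A small fraction of the columns can tie up all $k$ dimensions in this way.

**Notation:** We write $\|A\|_\infty$, $\|A\|_F$ and $\|A\|_2$ for the entrywise maximum, Frobenius and operator norms. For $A\in\mathbb R^{m\times n}$, let $\|A\|_{\rm rms}=\|A\|_F/\sqrt{mn}$. The matrix $A_E$ equals $A$ on the index set $E$ and is zero elsewhere. The $i$-th largest singular value is $\sigma_i(A)$.

## II. MODEL ASSUMPTIONS

The link $f:\mathbb R\to(0,1)$ is twice continuously differentiable, with $f'>0$ and $f(-x)=1-f(x)$. With $\varphi=-\log f$, we assume
$$0<\gamma\le\varphi''(x)\le\Gamma\quad\text{for }|x|\le\alpha,\qquad \kappa:=\Gamma/\gamma .$$
The logit and probit links qualify at every noise level $\sigma$. For the logit link, $\kappa=\cosh^2(\alpha/2\sigma)$.

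Let
$$\mathcal C_k=\{M:\operatorname{rank}(M)\le k,\ \|M\|_\infty\le\alpha\}.$$
We assume $M^*\in\mathcal C_r$ and $k\ge r$. We put $\beta=\|M^*\|_\infty>0$ and call $s=\alpha/\beta\ge1$ the *slack*.

The sampling model is that of [1]. Let $m\ge n$, let $G$ be the $0/1$ matrix of $\Omega$, and let $p=|\Omega|/(mn)$.

- **(A1)** Every row of $G$ contains $d$ ones, and every column contains $md/n$ ones.
- **(A2)** $\sigma_2(G)\le C\sqrt d$ for a fixed constant $C$.

Full observation is included. The barrier objective of [1], divided by $|\Omega|$, is
$$\Phi_\lambda(M)=\frac1{|\Omega|}\Big[\sum_{(i,j)\in\Omega}\varphi(Y_{ij}M_{ij})-\lambda\sum_{i,j}\log\big(1-M_{ij}^2/\alpha^2\big)\Big],\qquad M\in\mathcal C_k .$$
For $\lambda=0$ the second sum is omitted, which gives the constrained likelihood problem.

The population risk is
$$R(M)=\frac1{mn}\sum_{i,j}\mathcal L(M_{ij},M^*_{ij}),\qquad \mathcal L(x,g)=f(g)\varphi(x)+f(-g)\varphi(-x).$$
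The derivative
$$D(x,g):=\partial_x\mathcal L(x,g)=f'(x)\,\frac{f(x)-f(g)}{f(x)f(-x)}$$
is strictly decreasing in $g$. On $[-\alpha,\alpha]^2$ it satisfies
$$D(-x,-g)=-D(x,g),\qquad D(g,g)=0,\qquad \gamma\le\partial_xD\le\Gamma. \tag{2}$$
Let $\nabla(M)$ be the matrix with entries $D(M_{ij},M^*_{ij})$. If $M$ and $M+Z$ have entries in $[-\alpha,\alpha]$, then
$$\frac\gamma2\|Z\|_{\rm rms}^2\le R(M+Z)-R(M)-\frac{\langle\nabla(M),Z\rangle}{mn}\le\frac\Gamma2\|Z\|_{\rm rms}^2. \tag{3}$$

## III. PERFORMANCE OF LOCAL MINIMA

The constants $m_0,n_0,d_0,\lambda_0,\delta$ below do not depend on $m$, $n$ or $\Omega$.

**Theorem 3.1.** *Suppose that one of the following holds:*

1. *$r\ge58$ and $s<(3\kappa+3)/(3\kappa+1)$, which includes $s=1$;*
2. *$s\le\sqrt r/(700\kappa)$.*

*Then for every $k\ge r$ and $\varepsilon>0$ there are $m_0,n_0,d_0$ and $\lambda_0,\delta>0$ with the following property. For all multiples $m\ge n$ of $m_0,n_0$, there is an $M^*$ with*
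$$\operatorname{rank}(M^*)\le r,\qquad\|M^*\|_\infty=\beta,\qquad\|M^*\|_{\rm rms}\ge0.9\beta$$
*such that, for every $\Omega$ satisfying (A1) and (A2) with $d\ge d_0$, the following hold with probability at least $1-e^{-m}$, simultaneously for all $\lambda\in[0,\lambda_0p]$.*

*(a) $\Phi_\lambda$ has a local minimizer $\widehat M_\lambda$ on $\mathcal C_k$ with $\|\widehat M_\lambda\|_{\rm rms}\le\varepsilon\beta$.*

*(b) Every continuous path in $\mathcal C_k$ that starts at $\widehat M_\lambda$ and leaves $\{\|M\|_{\rm rms}\le\varepsilon\beta\}$ contains a point $M$ with*
$$\Phi_\lambda(M)\ge\Phi_0(M)\ge\Phi_\lambda(\widehat M_\lambda)+\delta .$$

Thus $\widehat M_\lambda$ is essentially no better than the estimate zero, although the global likelihood optimum is consistent as $d\to\infty$. The proof is in Section V.

For the converse, choose $\alpha_1\in(0,\alpha]$ so that $\max\varphi''<2\min\varphi''$ on $[-\alpha_1,\alpha_1]$. For the logit link, $\alpha_1=\min(\alpha,1.7\sigma)$ works.

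**Theorem 3.2.** *For every $M^*\in\mathcal C_r$ and $k\ge r$, each local minimizer $M$ of $R$ on $\mathcal C_k$ satisfies*
$$\|M-M^*\|_{\rm rms}\le e_k:=4\kappa^2\sqrt k\,\beta^2/\alpha_1. \tag{4}$$
*Moreover, for every $\delta>0$ there are $d_0$ and $\lambda_0>0$ such that, under (A1) and (A2) with $d\ge d_0$, the following holds with probability at least $1-e^{-m}$. For all $\lambda\in[0,\lambda_0p]$ and $M_0\in\mathcal C_k$, some continuous path in $\mathcal C_k$ joins $M_0$ to a matrix with rms error at most $e_k+\delta$, and $\Phi_\lambda\le\Phi_\lambda(M_0)+\delta$ along it.*

The proof is in Section VI. Together the theorems locate the threshold for the search rank used in [1].

**Corollary 3.3.** *Take the logit link with $\alpha\le1.7\sigma$, and let $k=r+1$. The traps of Theorem 3.1 exist whenever $s\le\sqrt r/1400$. For every $s$, Theorem 3.2 holds with $e_k\le16\beta\sqrt{r+1}/s$. Hence the slack needed to exclude these traps is $\Theta(\sqrt r)$.*

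The same order holds for logit and probit links whenever $\alpha/\sigma$ is bounded. We have not optimized the constants. For $k\gg r$ the threshold lies between the orders $\sqrt r$ and $\sqrt k$, and we do not determine it.

### A. Comparison with previous work

Without the entrywise constraint, a small condition number rules out spurious local minima [6], [7], [9]. For positive semidefinite problems, Zhang [10] shows that any condition number $\kappa$ is overcome once $k\ge r$ and $k>\frac14(\kappa-1)^2r$. Theorem 3.1 shows that neither principle extends to $\mathcal C_k$: it allows $\kappa$ arbitrarily close to one and $k/r$ arbitrarily large. It also contrasts with [11], where a penalty on the rows of the factor controls spikiness and leaves a benign landscape.

The known negative results have other causes. Those of [12] use special sampling patterns, and those of [13] use a linear objective with equality constraints. The closest is [14], where nonnegativity of the *factors* creates spurious minima despite good conditioning and overparameterization. Our constraint is convex in $M$, and the truth satisfies it with a factor of order $\sqrt r$ to spare. Our minima also survive noise and every admissible sampling pattern, and come with a matching converse.

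The population arguments use only (2) and the monotonicity of $D$. They therefore apply, with $\kappa=1$, to minimizing $\|M-M^*\|_F^2$ over $\mathcal C_k$.

## IV. OPTIMIZATION

Following [4], the method of [1] minimizes $\Phi_\lambda(UV^\top)$ over factors with $k$ columns while decreasing $\lambda$. By continuity, every factorization of $\widehat M_\lambda$ is a local minimum of this function. Decreasing $\lambda$ can only lower $\Phi_\lambda$. So Theorem 3.1(b) shows that continuous descent from $\widehat M_\lambda$ stays trapped for the rest of the schedule.

Global optimality is certified in [1] by rank deficiency of the factors, following [5]. The next result shows that this test almost never succeeds, even at the global optimum.

**Proposition 4.1.** *Assume (A1), and let $k\le f(-\alpha)n/2$. With probability at least $1-e^{-f(-\alpha)n/8}$, for every $\lambda>0$, both factors of every local minimizer of $\Phi_\lambda(UV^\top)$ have rank $k$.*

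*Proof.* Suppose $Vw=0$ with $w\ne0$; the case of $U$ is symmetric. For every small vector $a$, the pair $(U+aw^\top,V)$ has the same product and is also a local minimizer. Stationarity in $V$ gives $(\nabla\Phi_\lambda)^\top(U+aw^\top)=0$ for all small $a$, so $\nabla\Phi_\lambda(UV^\top)=0$. Since $\Phi_\lambda$ is separable and strictly convex, $UV^\top=x_\lambda Y_\Omega$ for a scalar $x_\lambda>0$. Hence $\operatorname{rank}(Y_\Omega)<k$.

By (A1) and Hall's theorem, after reordering rows $Y_\Omega$ has an $n\times n$ submatrix whose diagonal lies in $\Omega$. Condition on its other entries and reveal the diagonal in order, maintaining an index set with nonzero principal minor. The minor obtained by adding $j$ is a nonconstant affine function of $Y_{jj}$. So $j$ can be added with conditional probability at least $f(-\alpha)$. The rank therefore stochastically dominates $\mathrm{Bin}(n,f(-\alpha))$, and Chernoff's bound finishes the proof. ∎

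**Remark 4.2.** The matrix in Theorem 3.1 is constructed for the given $k$, and we do not claim that a random initialization reaches its trap. Theorem 3.2 excludes inaccurate traps of fixed depth. It does not exclude shallow local minima caused by noise.

## V. PROOF OF THEOREM 3.1

We construct a strict local minimum of $R$ and transfer it to the data by uniform convergence. We begin with the transfer.

**Lemma 5.1.** *Given $k$ and $\delta>0$, there are $d_0$, $\lambda_0>0$ and $0<\xi<\min(1,\delta/\alpha)$ with the following property. If $M^*\in\mathcal C_k$ and (A1), (A2) hold with $d\ge d_0$, then with probability at least $1-e^{-m}$,*
$$\Phi_0(M)\ge R(M)-\delta,\qquad \Phi_\lambda((1-\xi)M)\le R(M)+\delta,\qquad \Phi_\lambda(cM)\le\Phi_\lambda(M)+\delta$$
*for all $M\in\mathcal C_k$, $\lambda\in[0,\lambda_0p]$ and $c\in[1-\xi,1]$.*

*Proof.* Let $\varphi_o$ be the odd part of $\varphi$, and put
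$$A_1=\frac G{|\Omega|}-\frac{\mathbf 1\mathbf 1^\top}{mn},\qquad A_2=\frac{(Y-\mathbb EY)_\Omega}{|\Omega|}.$$
With functions applied entrywise,
$$\Phi_0(M)-R(M)=\langle A_1,\mathcal L(M,M^*)\rangle+\langle A_2,\varphi_o(M)\rangle .$$
The absolute entries of each $A_i$ sum to at most $2$. For vectors $a,b$ with entries in $[-1,1]$, (A1) and (A2) give $|a^\top A_1b|\le C/\sqrt d$. By Hoeffding's inequality and a union bound over sign vectors, $|a^\top A_2b|\le3/\sqrt d$ for all such $a,b$, except with probability $2\cdot4^me^{-9m/2}\le e^{-m}$.

Every $M\in\mathcal C_k$ is a sum of at most $k$ matrices $\alpha ab^\top$ with such $a,b$. To see this, choose a basis of maximal volume among its columns and use Cramer's rule. Hence, for any fixed polynomial $P$, we have $\langle A_i,P(M,M^*)\rangle=O(d^{-1/2})$ uniformly in $M,M^*,m,n$. Approximating $\mathcal L$ and $\varphi_o$ uniformly by polynomials gives $|\Phi_0-R|\le\delta/3$ on $\mathcal C_k$ for large $d$.

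Choose $\xi$ so that $|\varphi(cx)-\varphi(x)|\le\delta/3$ for $|x|\le\alpha$ and $c\in[1-\xi,1]$. Shrinking $M$ does not increase the barrier term, and at $(1-\xi)M$ that term is at most $(\lambda/p)\log(1/\xi)$. Take $\lambda_0=\delta/(3\log(1/\xi))$. ∎

The next criterion adapts the stress test for rigidity of tensegrity frameworks [15]. Rigidity theory was brought to matrix completion in [16].

**Lemma 5.2.** *Let $\bar M=UV^\top\in\mathcal C_k$ have rank $k$, and let $E$ be a set of entries on which $|\bar M_{ij}|=\alpha$. Assume the following.*

*(i) There is a matrix $\mu$ supported on $E$, with $\mu_{ij}\bar M_{ij}>0$ on $E$, such that $N=\nabla(\bar M)+\mu$ satisfies $U^\top N=0$ and $NV=0$.*

*(ii) Every matrix $\dot UV^\top+U\dot V^\top$ that vanishes on $E$ has its columns in the column space of $U$.*

*Then $\langle\nabla(\bar M),M-\bar M\rangle\ge0$ for all $M\in\mathcal C_k$ close enough to $\bar M$.*

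*Proof.* Put $Z=M-\bar M$. In singular bases of $\bar M$,
$$M=\begin{pmatrix}\Sigma+Z_{11}&Z_{12}\\Z_{21}&Z_{22}\end{pmatrix},\qquad Z_{22}=Z_{21}(\Sigma+Z_{11})^{-1}Z_{12},$$
where the second identity follows from $\operatorname{rank}(M)\le k$. Thus $\|Z_{22}\|_F=O(\|Z_{21}\|_F\|Z\|_F)$.

Deleting the block $Z_{22}$ from $Z$ leaves a matrix of the form in (ii). By (ii), the $21$ block of such a matrix is a linear function of its entries on $E$. Therefore $\|Z_{21}\|_F=O(\|Z_E\|_F+\|Z_{22}\|_F)$, and for small $Z$ this gives $\|Z_{21}\|_F=O(\|Z_E\|_F)$.

By (i), only the $22$ block of $N$ is nonzero, so $\langle N,Z\rangle=O(\|Z_E\|_F\|Z\|_F)$. Feasibility gives $\mu_{ij}Z_{ij}\le0$ on $E$, so $-\langle\mu,Z\rangle\ge c\|Z_E\|_F$ for some $c>0$. The sum of these two terms is $\langle\nabla(\bar M),Z\rangle$, which is therefore nonnegative for small $Z$. ∎

We obtain such matrices from a finite configuration that does not depend on $k$. Let $\mathcal U,\mathcal V$ be finite spanning lists in $\mathbb R^q$, with $|\mathcal U|\ge5q$ and $|\langle u,v\rangle|\le1$ for all $u\in\mathcal U$, $v\in\mathcal V$. Say that $u$ *touches* $v$ if $|\langle u,v\rangle|=1$. Let $\mathcal V$ be partitioned into classes $\mathcal V_z$, each containing a touched vector. Let $T\in\{0,\pm1\}^{\mathcal U\times\mathcal V}$ satisfy $T_{uv}\langle u,v\rangle\ge0$, and define
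$$S_z(x,g)=\sum_{u\in\mathcal U,\ v\in\mathcal V_z}D\big(x\langle u,v\rangle,\,gT_{uv}\big)\,\langle u,v\rangle .$$
We call these data a *seed* if four conditions hold.

- **(S1)** Let $\psi(-y,-y')=-\psi(y,y')$ and $\Psi_{uv}=\psi(\langle u,v\rangle,T_{uv})$. If $\sum_{u\in\mathcal U,v\in\mathcal V_z}\Psi_{uv}\langle u,v\rangle=0$, then $\sum_u\Psi_{uv}u=0$ for each $v\in\mathcal V_z$, and $\sum_{v\in\mathcal V_z}\Psi_{uv}v=0$ for each $u$.
- **(S2)** Let $X:\mathcal U\to\mathbb R^q$. Suppose that, for each $v$, the function $u\mapsto\langle X(u),v\rangle$ agrees with a linear function on the vectors touching $v$. Then $X$ is the restriction of a linear map.
- **(S3)** $S_z(\alpha,\beta)<0$ for every $z$.
- **(S4)** There are signs $h_u$ with $\sum_uh_uu=0$.

**Lemma 5.3.** *Given a seed, $k\ge q$ and $\varepsilon>0$, there are matrices $M^*$ and $\bar M$ satisfying the hypotheses of Lemma 5.2, with*
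$$\operatorname{rank}(M^*)\le2\operatorname{rank}(T)+q,\quad\|M^*\|_\infty=\beta,\quad\|M^*\|_{\rm rms}\ge0.9\beta,\quad\|\bar M\|_{\rm rms}\le\varepsilon\beta/2 .$$

*Proof.* We stack copies of the seed whose true amplitudes depend affinely on the index of the copy. This keeps the rank of $M^*$ bounded, while saturation makes the fitted amplitudes linearly independent.

*Amplitudes.* The function $S_z$ is strictly increasing in $x$, and $S_z(0,0)=0$. By (S3), some $T_{uv}\langle u,v\rangle$ in the class is positive, so $S_z$ is strictly decreasing in $g$. Hence $S_z(\alpha,\tau_z)=0$ for a unique $\tau_z\in(0,\beta)$. For $0<g<\tau_z$, let $x_z(g)\in(0,\alpha)$ be the root of $S_z(\cdot,g)$. For $g>\tau_z$, put $x_z(g)=\alpha$; in this case $S_z(\alpha,g)<0$.

*The matrices.* Write $k=Kq+k'$ with $0\le k'<q$, and identify $\mathbb R^k$ with $(\mathbb R^K\otimes\mathbb R^q)\oplus\mathbb R^{k'}$. The *main rows* are indexed by $(a,u)$, with $1\le a\le K$ and $u\in\mathcal U$, and have factor $(e_a\otimes u,0)$. The $k'$ *spare rows* have factors $(0,e_i)$. These factors are the rows of $U$, which has rank $k$.

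The *main columns* are indexed by $(v,c,\eta,\omega)$, where
$$v\in\mathcal V,\qquad c\in\{\tfrac12,\tfrac32,\dots,K+\tfrac12\},\qquad\eta=\pm1,\qquad\omega\in\{\pm\beta\}^{k'} .$$
For $v\in\mathcal V_z$, put
$$g_a=\tau_z+\theta\eta(c-a),\qquad x_a=x_z(g_a),$$
with $\theta>0$ small enough that all $g_a$ lie in $(0,\beta)$. The column has factor $(x\otimes v,\omega)$. In row $(a,u)$, the entry of $\bar M$ is then $x_a\langle u,v\rangle$, and we define the entry of $M^*$ to be $g_aT_{uv}$. In spare row $i$, both entries are $\omega_i$.

Finally, append $J$ *hidden columns* with factor $0$. In these, $M^*$ equals $\beta h_u$ in row $(a,u)$ and $0$ in the spare rows.

Since $g_a$ is affine in $a$, the main block of $M^*$ has rank at most $2\operatorname{rank}(T)$. The spare rows and hidden columns add at most $k'+1\le q$. More than $5/6$ of the rows are main rows, so both rms bounds hold for large $J$.

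Let $E$ consist of the main entries with $\eta(c-a)>0$ and $u$ touching $v$.

*Condition (i).* Fix $a,z,c,\eta,\omega$. Let $\nu$ be $-S_z(x_a,g_a)$ divided by the number of touching pairs in $\mathcal U\times\mathcal V_z$. Then $\nu>0$ if $\eta(c-a)>0$, and $\nu=0$ otherwise. Set $\mu=\nu\langle u,v\rangle$ on the touching pairs of this block. On the block, $N$ has the form in (S1), with
$$\psi(y,y')=D(x_ay,g_ay')+\nu y\,\mathbf 1_{\{|y|=1\}},$$
and the choice of $\nu$ gives $\sum N_{uv}\langle u,v\rangle=0$. Hence $\sum_uN_{uv}u=0$ and $\sum_vN_{uv}v=0$ on the block.

On the spare rows $N=0$, and on the hidden columns $N=D(0,\beta)h_u$. With (S4), this gives $U^\top N=0$. The vector $x$ is constant on each block, so the first $Kq$ columns of $NV$ vanish. The others vanish because $N$ does not depend on $\omega$ and the vectors $\omega$ sum to zero.

*A spanning property.* Fix $a$ and $v$, and consider the columns with $\eta(c-a)>0$. The choice $\eta=1$, $c=K+\frac12$ gives $x=\alpha\mathbf 1$. For $\eta=1$ and $c>a$, the vector $\alpha\mathbf 1-x$ has support exactly $\{b:b>c\}$. For $\eta=-1$ and $c<a$, its support is exactly $\{b:b<c\}$. By triangularity, the span of these vectors $x$ contains $\mathbf 1$ and every $e_b$ with $b\ne a$. Hence the factors of these columns span
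$$(\mathbb R^K\otimes v)\oplus\mathbb R^{k'}. \tag{5}$$
In particular, $V$ and $\bar M$ have rank $k$.

*Condition (ii).* Suppose $\dot UV^\top+U\dot V^\top$ vanishes on $E$. Fix $a$, and let $X(u)\in\mathbb R^k$ be row $(a,u)$ of $\dot U$. For a column $j=(v,c,\eta,\omega)$ with $\eta(c-a)>0$, and for $u$ touching $v$,
$$\langle X(u),V_j\rangle=-\langle(e_a\otimes u,0),\dot V_j\rangle,$$
which is linear in $u$. So $\langle X(u),w\rangle$ is linear on the vectors touching $v$ for every $w$ in (5).

Apply (S2) to each of the $K$ blocks of $X$. Apply it also to each of the last $k'$ coordinates of $X$, multiplied by a fixed nonzero vector of $\mathbb R^q$. It follows that $X$ is linear. Thus each column of $\dot U$ is linear in $u$ for every $a$, which means that it lies in the column space of $U$. ∎

**Lemma 5.4.** *If $s<(3\kappa+3)/(3\kappa+1)$, there is a seed with $q=6$ and $\operatorname{rank}(T)\le26$.*

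*Proof.* Let $\mathcal U=\{\pm1\}^6$. Let $\mathcal V$ be a single class, consisting of all vectors with exactly three nonzero entries, each $\pm\frac13$. Put
$$T_{uv}=\operatorname{sign}\langle u,v\rangle,\qquad\chi_{uv}=\prod_{i:\,v_i\ne0}3u_iv_i .$$
The inner products are $\pm1$ and $\pm\frac13$. Every odd function of $\langle u,v\rangle$ is therefore a linear combination of $\langle u,v\rangle$ and $\chi_{uv}$. In particular, $\operatorname{rank}(T)\le6+\binom63=26$.

We have $\sum_u\chi_{uv}u=0$ and $\sum_v\chi_{uv}v=0$. The hypothesis of (S1) thus forces $\Psi$ to be a multiple of $\chi$, and (S1) follows. For (S4), take $h_u=u_1u_2u_3$. For (S3), $S(\alpha,\beta)$ is a positive multiple of
$$D(\alpha,\beta)+D(\alpha/3,\beta)\le\Gamma(\alpha-\beta)-\gamma(\beta-\alpha/3)<0 .$$

Let $X$ be as in (S2). The vectors $u$ and $-u$ touch the same $v$, and these $v$ span $\mathbb R^6$, so $X$ is odd. Hence $Q_i(u)=u_iX_i(u)$ is even. Let $c_i(A)$ be its Fourier coefficient at $\prod_{j\in A}u_j$.

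For a triple $B$, fix $u$ on $B$ and take $v=u/3$ on $B$. The hypothesis says that $\sum_{i\in B}Q_i$ is affine in the remaining coordinates. Therefore
$$\sum_{i\in B}c_i(A)=0\qquad\text{whenever }|A\setminus B|\ge2 .$$

- If $|A|=6$, all triples sum to zero, so all $c_i(A)$ vanish.
- If $|A|=4$, the triples with two elements in $A$ force $c_i(A)$ to equal some $b$ on $A$ and $-2b$ off $A$. A triple with one element in $A$ then gives $b=0$.
- If $|A|=2$, the four triples outside $A$ give $c_i(A)=0$ for $i\notin A$.

So $Q_i$ lies in the span of the functions $u_iu_j$, $1\le j\le6$, and $X_i=u_iQ_i$ is linear. ∎

For large slack, a column must saturate on a few rows while being pulled by many small true entries. We arrange this with a cycle of orthonormal bases. Neighboring bases provide the rigidity, and distant bases provide the pull.

**Lemma 5.5.** *Let $t$ be even and $q=4^t$. If $\sqrt q>48\kappa s$, there is a seed in $\mathbb R^q$ with $\operatorname{rank}(T)\le6q$.*

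*Proof.* In $\mathbb R^4$, let $\mathcal A_0$ be the standard basis. Let $\mathcal A_1$ and $\mathcal A_2$ consist of the vectors $\frac12(1,\pm1,\pm1,\pm1)$ with an even and an odd number of minus signs, respectively. These are the classical three mutually unbiased bases: each is orthonormal, and vectors from different bases have inner product $\pm\frac12$.

*The vectors.* Number the tensor positions of $\mathbb R^q=(\mathbb R^4)^{\otimes t}$ modulo $t$, and let $\mathcal B_0=\mathcal A_0^{\otimes t}$. Obtain $\mathcal B_{\ell+1}$ from $\mathcal B_\ell$ by advancing the basis in position $\ell$ from $\mathcal A_i$ to $\mathcal A_{i+1\bmod3}$. This gives a cycle of bases indexed by $\ell\in\mathbb Z_{3t}$. Let $\mathcal U$ be their union.

Given $\ell$, list the positions in the order $\ell,\ell+1,\dots,\ell+t-1$. Then
$$\mathcal B_\ell=\{e\otimes w_y:e\in\mathcal A\},\qquad\mathcal B_{\ell+1}=\{e'\otimes w_y:e'\in\mathcal A'\},$$
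where $\mathcal A,\mathcal A'$ are two of the three bases and $(w_y)$, $y\in\mathbb Z_4^{t-1}$, is a product basis. Let $\mathcal A''$ be the third. For nonzero $z\in\mathbb Z_4^{t-1}$, let $\mathcal V_{z,\ell}$ list the vectors
$$v=2e''\otimes(w_y\pm w_{y+z}),\qquad e''\in\mathcal A'',\quad y\in\mathbb Z_4^{t-1}. \tag{6}$$
They satisfy $\sum_{v\in\mathcal V_{z,\ell}}vv^\top=16I$. The class $\mathcal V_z$ is the union of these lists over $\ell$.

*Inner products.* Let $v\in\mathcal V_{z,\ell}$ and $u\in\mathcal B_{\ell+j}$, with $0\le j<3t$. The first position contributes $0$ or $2$ to $\langle u,v\rangle$ if $t<j\le2t$, and $\pm1$ otherwise.

Among the other positions, the basis has changed exactly on
$$P_j=\{1\le i\le t-1:\ i<j\le2t+i\}.$$
Each of $w_y$ and $w_{y+z}$ contributes $0$ or $\pm2^{-|P_j|}$. If $z$ is supported in $P_j$, the two contributions vanish together, so their sum or difference is $0$ or $\pm2^{1-|P_j|}$. Otherwise at most one is nonzero.

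Hence all nonzero values of $|\langle u,v\rangle|$ equal a number $\rho_{z,j}\le1$ that does not depend on $\ell$, and
$$\rho_{z,0}=\rho_{z,1}=1,\qquad\rho_{z,j}=\rho:=8/\sqrt q\quad\text{for }t<j\le2t .$$

*The template.* Cut $\mathbb Z_{3t}$ into six consecutive arcs of length $t/2$. Call $\ell,\ell'$ *opposite* if their arcs are three apart; then $t<\ell'-\ell<2t$ modulo $3t$. On $\mathcal B_{\ell'}\times\mathcal V_{z,\ell}$, put $T_{uv}=\langle u,v\rangle/\rho$ if $\ell,\ell'$ are opposite, and $T_{uv}=0$ otherwise. The entries lie in $\{0,\pm1\}$, and $T$ consists of six blocks of rank at most $q$.

*(S1).* On $\mathcal B_{\ell'}\times\mathcal V_{z,\ell}$, oddness gives $\Psi_{uv}=A_{\ell'\ell}\langle u,v\rangle$, where
$$A_{\ell'\ell}=\frac{\psi(\rho_{z,\ell'-\ell},0)}{\rho_{z,\ell'-\ell}}+\mathbf 1_{\{\ell,\ell'\text{ opposite}\}}\frac{\psi(\rho,1)-\psi(\rho,0)}\rho .$$
The first term is circulant, and each index has $t/2$ opposites. So all row and column sums of $A$ equal one number $A_*$. Consequently
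$$\sum_u\Psi_{uv}u=A_*v,\qquad\sum_{v\in\mathcal V_z}\Psi_{uv}v=16A_*u .$$
The sum in the hypothesis of (S1) is a positive multiple of $A_*$, which proves (S1).

*(S2).* Fix $\ell$, $y$ and $e'\in\mathcal A'$. All five vectors in the relation
$$e'\otimes w_y=\sum_{e\in\mathcal A}\langle e',e\rangle\,e\otimes w_y$$
touch every vector (6) with this $y$. As $e''$, $z$ and the sign vary, those vectors span $\mathbb R^q$. So $X$ respects the relation. The linear map that agrees with $X$ on $\mathcal B_\ell$ therefore agrees with it on $\mathcal B_{\ell+1}$, and by induction on all of $\mathcal U$.

*(S3).* Take $\psi(y,y')=D(\alpha y,\beta y')$. Since $\beta/\rho>6\kappa\alpha$, (2) gives
$$A_*\le\tfrac{5t}2\Gamma\alpha-\tfrac t2\gamma(\beta/\rho-\alpha)<0 .$$

*(S4).* For each even $\ell$, pick $e''\in\mathcal A''$ and put $b_\ell=2e''\otimes\sum_yw_y$. Set $h_u=\langle u,b_\ell\rangle$ on $\mathcal B_\ell$ and $h_u=-\langle u,b_\ell\rangle$ on $\mathcal B_{\ell+1}$. These are signs, and each pair of bases contributes $b_\ell-b_\ell=0$ to $\sum_uh_uu$. ∎

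*Proof of Theorem 3.1.* In case 1, use Lemma 5.4, for which $2\operatorname{rank}(T)+q\le58$. In case 2, use Lemma 5.5 with the least admissible $q$. Then $\sqrt q\le192\kappa s$, so
$$2\operatorname{rank}(T)+q\le13q\le(700\kappa s)^2\le r .$$

Lemma 5.3 gives matrices $M^*$ and $\bar M$ of some size $m_0\times n_0$. By Lemma 5.2, there is $\zeta\in(0,\varepsilon\beta/2]$ such that
$$\langle\nabla(\bar M),M-\bar M\rangle\ge0\qquad\text{for }M\in\mathcal C_k\text{ with }\|M-\bar M\|_{\rm rms}\le\zeta. \tag{7}$$

Enlarge both matrices to size $m\times n$ by replacing each entry with a constant block. This preserves ranks, rms norms and infinity norms. It also preserves (7), with the same $\zeta$. Indeed, averaging $M$ over blocks multiplies it on both sides by averaging projections. The result stays in $\mathcal C_k$, is no farther from $\bar M$, and has the same inner product with the block-constant matrix $\nabla(\bar M)$. By (3),
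$$R(M)\ge R(\bar M)+\gamma\zeta^2/2\qquad\text{for }M\in\mathcal C_k\text{ with }\|M-\bar M\|_{\rm rms}=\zeta .$$

Apply Lemma 5.1 with $\delta=\min(\gamma\zeta^2/6,\zeta)$. Let $\widehat M_\lambda$ minimize the lower semicontinuous function $\Phi_\lambda$ over the compact ball in (7). This ball contains $(1-\xi)\bar M$, so $\Phi_\lambda(\widehat M_\lambda)\le R(\bar M)+\delta$. On its bounding sphere,
$$\Phi_\lambda\ge\Phi_0\ge R(\bar M)+2\delta .$$
Hence $\widehat M_\lambda$ is not on the sphere, and it is a local minimizer on $\mathcal C_k$. The ball lies in $\{\|M\|_{\rm rms}\le\varepsilon\beta\}$, so any path from $\widehat M_\lambda$ that leaves this set crosses the sphere. This proves (a) and (b). ∎

## VI. PROOF OF THEOREM 3.2

We show that few rows and columns can saturate when the slack is large, and apply the second-order optimality condition to the others.

Let $M$ be a local minimizer of $R$ on $\mathcal C_k$. Put $\Delta=M-M^*$, $\nabla=\nabla(M)$ and $\varsigma=\sigma_k(M)$, with $\varsigma=0$ if $\operatorname{rank}(M)<k$. By (2), $\nabla_{ij}=w_{ij}\Delta_{ij}$ with $w_{ij}\in[\gamma,\Gamma]$. Call a row or column *free* if it has no entry of magnitude $\alpha$.

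**Lemma 6.1.** *Every row and column of $M$ and of $\Delta$ has mean square at most $\kappa\beta^2$. At most a fraction $k\kappa\beta^2/\alpha^2$ of the rows, and of the columns, are not free.*

*Proof.* Shrinking row $i$ is feasible, so $\sum_jw_{ij}\Delta_{ij}M_{ij}\le0$. Expanding $M^*=M-\Delta$ gives
$$\sum_jw_{ij}(M_{ij}^2+\Delta_{ij}^2)\le\sum_jw_{ij}(M^*_{ij})^2\le\Gamma n\beta^2 .$$
The same argument applies to columns, which proves the first claim.

Let $\Pi$ be the orthogonal projector onto the column space of $M$. Then
$$M_{ij}^2=\langle\Pi e_i,M_{\cdot,j}\rangle^2\le\Pi_{ii}\,\kappa\beta^2m .$$
A row that is not free therefore has $\Pi_{ii}\ge\alpha^2/(\kappa\beta^2m)$, while $\operatorname{tr}\Pi\le k$. Columns are symmetric. ∎

**Lemma 6.2.** *Let $\varsigma xy^\top$ be the $k$-th term of a singular value decomposition of $M$, taking $x=0$ and $y=0$ if $\varsigma=0$. If the unit vectors $a,b$ are supported on free rows and free columns respectively, then*
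$$-a^\top\nabla b\le\Gamma\varsigma\big(1+\langle a,x\rangle\langle b,y\rangle\big). \tag{8}$$

*Proof.* Replace $\varsigma xy^\top$ by $(\sqrt\varsigma\,x+\theta a)(\sqrt\varsigma\,y+\theta b)^\top$. The rank stays at most $k$, and the change is
$$\theta\sqrt\varsigma\,(ay^\top+xb^\top)+\theta^2ab^\top .$$
Each changed entry lies in a free row or a free column, so the new matrix is feasible for small $|\theta|$. Add the upper bounds (3) for $\theta$ and $-\theta$, use local minimality, divide by $\theta^2$, and let $\theta\to0$. Since $\|ay^\top+xb^\top\|_F^2\le2+2\langle a,x\rangle\langle b,y\rangle$, we obtain (8). ∎

*Proof of Theorem 3.2.* If $\beta>\alpha_1$, then (4) follows from Lemma 6.1. So assume $\beta\le\alpha_1$.

*Case 1: $\|M\|_\infty<\alpha_1$.* No constraint is active, and we use the known argument for condition numbers below two (cf. [9]). Let $\gamma_1$ and $\Gamma_1<2\gamma_1$ be the extremes of $\varphi''$ on $[-\alpha_1,\alpha_1]$. Then (8) holds with $\Gamma_1$ in place of $\Gamma$.

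The perturbations $(I+\theta A)M$ and $M(I+\theta A)$ give $\nabla M^\top=0$ and $M^\top\nabla=0$. If $\nabla\ne0$, the top singular vectors of $-\nabla$ are thus orthogonal to $x$ and $y$, and (8) yields $\|\nabla\|_2\le\Gamma_1\varsigma$. By the Eckart–Young theorem, $M$ is a best approximation of rank at most $k$ to $M-\nabla/\Gamma_1$. Comparing it with $M^*$ gives
$$2\gamma_1\|\Delta\|_F^2\le2\langle\nabla,\Delta\rangle\le\Gamma_1\|\Delta\|_F^2 ,$$
so $\Delta=0$.

*Case 2: $|M_{ij}|\ge\alpha_1$ for some $i,j$.* The pseudoinverse identity $M=MM^+M$ gives $\varsigma|M_{ij}|\le\|M_{i,\cdot}\|_2\|M_{\cdot,j}\|_2$. By Lemma 6.1,
$$\varsigma\le\kappa\beta^2\sqrt{mn}/\alpha_1 .$$
Let $H$ be the product of the sets of free rows and free columns. By (8), $\|\nabla_H\|_2\le2\Gamma\varsigma$. Since $\operatorname{rank}(\Delta_H)\le2k$,
$$\gamma\|\Delta_H\|_F^2\le\langle\nabla_H,\Delta_H\rangle\le2\Gamma\varsigma\sqrt{2k}\,\|\Delta_H\|_F .$$
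Lemma 6.1 bounds the contribution of the remaining rows and columns. Altogether,
$$\|\Delta\|_{\rm rms}^2\le\frac{8k\kappa^4\beta^4}{\alpha_1^2}+\frac{2k\kappa^2\beta^4}{\alpha^2}\le e_k^2 ,$$
which proves (4).

*The path.* Apply Lemma 5.1 with $\delta/3$. Let $\mathcal O$ be the path component of $M_0$ in $\{M\in\mathcal C_k:R(M)<R(M_0)+\delta/3\}$. The set $\mathcal C_k$ is compact and semialgebraic, hence locally path connected. So $\mathcal O$ is open in $\mathcal C_k$, and $\mathcal O\cap\{R\le R(M_0)\}$ is compact. Thus $R$ attains its minimum over $\mathcal O$ at a local minimizer $M_1$, which satisfies (4).

First shrink $M_0$ to $(1-\xi)M_0$, which raises $\Phi_\lambda$ by at most $\delta/3$. Then follow $1-\xi$ times a path in $\mathcal O$ from $M_0$ to $M_1$. Along this second part,
$$\Phi_\lambda\le R(M_0)+2\delta/3\le\Phi_\lambda(M_0)+\delta .$$
The endpoint has rms error at most $e_k+\xi\alpha\le e_k+\delta$. ∎
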